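# Global Convergence of Control-Augmented Reinforcement Learning, with an Exact Threshold for Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Control-augmented reinforcement learning (CARL) trains a policy and a factor representation on a mixture of a performance objective and a prediction objective. Its existing performance bound assumes local strong concavity and contains a local-optimum error that need not vanish. We prove that CARL converges from every initialization to the optimal performance, up to approximation error, once the prediction weight exceeds an explicit threshold. The result covers linear-quadratic and nonlinear control models, with linear and certain neural representations. The decaying part of our bound has the order of the square of the earlier one, and its rates are minimax optimal in the number of trajectories. For log-utility portfolio optimization we find the threshold exactly: it is $R/(1+R)$, where $R$ bounds the policy matrices.

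## 1. Introduction

Many finite-horizon decision problems are driven by stochastic factors, which influence the system but do not respond to actions. The factors usually have to be learned from features. CARL (Geng et al., manuscript) learns them together with the policy by maximizing $H=(1-\lambda)J+\lambda L$, where $J$ measures performance and $L$ measures prediction accuracy.

Two kinds of guarantees bear on this procedure. On the one hand, global results for policy gradient in finite-horizon control use separate parameters at each date and a given representation (Bhandari & Russo, 2024; Hambly et al., 2021; Chen et al., 2024). A learned representation couples the dates and can create suboptimal local maxima. On the other hand, Theorem 5.2 of Geng et al. allows a learned representation, but it is local and leaves the quality of the local maximum uncontrolled.

We show that the prediction objective removes these local maxima, and we quantify the weight it needs.

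- **Global performance.** Theorem 4.1 has no local concavity assumption and no local-optimum term. With $n$ trajectories, it improves the mean squared performance gap from $O(n^{-1/2})$ to $O(n^{-1})$, or to $O(n^{-2})$ with nondegenerate features. Both rates are optimal (Proposition 4.4).
- **Exact threshold.** In the log-utility Kim–Omberg model, $\lambda>R/(1+R)$ suffices. It is also necessary in every nondegenerate linear instance with stationary second moments and a large enough representation set (Theorem 4.2).
- **Power utility.** A threshold below one also exists for power utility, where the optimal policy hedges the factors (Theorem 4.3).

We replace the local assumption on $H$ by assumptions on the control model and on the regression problem, and verify them in examples. Related work and borrowed techniques are discussed in Appendix A.

## 2. Background

### 2.1. Decision-Making with Stochastic Factors

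We use dates $t=0,\dots,m-1$ and mesh $\Delta=T/m\le1$. The features $Y_t$ form an uncontrolled Markov process, whose innovations may be correlated with the concurrent Brownian increments $\Delta W_{t+1}$. The factor is $X_t=\phi^*(Y_t)$. The state follows

$$S_{t+1}=S_t+f(S_t,X_t,A_t)\Delta+g(S_t,X_t,A_t)\Delta W_{t+1},\qquad A_t=a_t+\delta\zeta_t,$$

where $\zeta_t$ is independent standard Gaussian exploration noise and $\delta\ge0$. The performance objective is

$$J=\mathbb E\Big[\Delta\sum_t h(S_t,X_t,A_t)+h_T(S_m)\Big].$$

Let $J^*$ be its optimum over all feedback choices of $a_t$. Candidate policies have the form

$$a_t=\pi^\theta_t(S_t,Y_t)=K_t\,\psi\big(S_t,\phi(Y_t;\theta_R)\big),$$

with $\psi$ fixed. The policy forms that Geng et al. derive are of this type. We use one matrix $K_t$ per date, and all dates share $\theta_R$. The performance gap is $\mathcal E(\theta)=J^*-J(\theta)$.

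### 2.2. Control-Augmented RL

Model fitting uses an observed response $O_{t+1}$. Given the past and $A_t$, its mean is $\theta_S^*b(S_t,A_t)+X_t$, where $b$ is known. The prediction objective of a trajectory is

$$-\frac\Delta2\sum_t\big|O_{t+1}-\theta_Sb(S_t,A_t)-\phi(Y_t;\theta_R)\big|^2.\tag{1}$$

Another normalization of (1) only rescales the ratio

$$\mu:=\lambda/(1-\lambda).$$

The parameter $\theta=((K_t),\theta_R,\theta_S)$ lies in a product $\mathcal B=\prod_t\mathcal K_t\times\mathcal B_R\times\mathcal B_S$ of compact convex sets. Projected CARL iterates

$$\theta_{i+1}=\Pi_{\mathcal B}\big(\theta_i+\eta_i[(1-\lambda)\hat g_J+\lambda\hat g_L]\big),\qquad \bar\theta=\frac1N\sum_{i<N}\theta_i.\tag{2}$$

Here $\Pi_{\mathcal B}$ is the Euclidean projection, $\hat g_J$ is a policy gradient estimate, and $\hat g_L$ is the gradient of (1) with the data held fixed. Both are averaged over $B$ fresh independent trajectories.

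### 2.3. The Existing Bound

Suppose that $H$ is strongly concave on $\mathcal B$, with maximizer $\tilde\theta$ there, and let $\theta^*$ be the global optimum. For a version of (2) that reuses past prediction data, Theorem 5.2 of Geng et al. bounds the mean squared gap by

$$\frac{C\eta(1-\lambda)^2}{B}+\frac{C\eta\lambda^2(1+\log N)}{BN}+\frac{C(1+\eta)}{\eta N}+\frac{(H(\theta^*)-H(\tilde\theta))^2}{(1-\lambda)^2}.\tag{3}$$

For fixed $\lambda<1$, the first three terms sum to at least order $(BN)^{-1/2}$. The last term does not depend on $B$ or $N$.

## 3. Models and Assumptions

We write $|\cdot|$ for Euclidean and Frobenius norms. For processes, set $\langle Z,Z'\rangle=\Delta\sum_t\mathbb E[Z_t^\top Z'_t]$, with norm $\|\cdot\|$. Along the trajectory of $\pi^\theta$, the representation error and the prediction error are

$$D_t=\phi(Y_t;\theta_R)-X_t,\qquad r_t=(\theta_S-\theta_S^*)b(S_t,A_t)+D_t.$$

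The Jacobian of $\phi(Y_t;\cdot)$ is denoted by $\partial\phi$.

### 3.1. Assumptions

**Assumption 3.1 (Control model).**

(a) The functions $f,g,b$ grow at most linearly. The pair $(f,g)$ is $C^1$ in $(s,A)$ and $\ell$-Lipschitz for the norm $|s|+|A|$. The map $\psi$ is $C^1$ and 1-Lipschitz, and $\|K\|_{\rm op}\le R$ on each $\mathcal K_t$, with $R>0$. The map $\phi$ is $C^1$ in $\theta_R$. The variables $S_0$, $X_t$ and $\sup_{\theta_R}(|\phi|+|\partial\phi|)$ are square integrable, where the supremum is over a neighborhood of $\mathcal B_R$.

(b) The Bellman recursion has a solution $(V_t^*,Q_t^*,\pi_t^*)$, with rewards and values integrable along candidate trajectories. The function $\Gamma_t(s,y,a)=(V_t^*(s,y)-Q_t^*(s,y,a))/\Delta$ is $C^1$ in $(s,a)$. For some $0<\alpha\le\beta$, with $e=a-\pi_t^*(s,y)$,

$$e^\top\nabla_a\Gamma_t\ge\alpha|e|^2,\qquad|\nabla_{(s,a)}\Gamma_t|\le\beta|e|.$$

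(c) There are $K_t^*\in\mathcal K_t$ such that $\pi_t^\circ(s,y):=K_t^*\psi(s,\phi^*(y))$ satisfies $|\pi_t^\circ-\pi_t^*|\le\varepsilon/\sqrt T$.

**Assumption 3.2 (Model fitting).** We have $\theta_S^*\in\mathcal B_S$. There are $\theta_R^\circ\in\mathcal B_R$, $c_0>0$ and $0\le\rho<\iota\le1$ such that, for all $\theta\in\mathcal B$ and $\theta_R'\in\mathcal B_R$,

$$\|r\|\ge\iota\|D\|,\qquad\big\|c_0\,\partial\phi(\theta_R')(\theta_R-\theta_R^\circ)-D\big\|\le\rho\|D\|+\varepsilon.$$

**Assumption 3.3 (Sampling).** The estimate $\hat g_J$ is unbiased. Both single-trajectory gradient estimates have fourth central moment at most $\sigma^4$ on $\mathcal B$.

Put $\theta^\circ=((K_t^*),\theta_R^\circ,\theta_S^*)$, and let $S_t^\circ$ be the state under $\pi^\circ$. Let $\Lambda$ bound $(\mathbb E|\psi(S_t,\phi)|^2)^{1/2}$, $\|b\|$ and $\sup_{|v|=1}\|\partial\phi\,v\|$ on $\mathcal B$.

We call the features *nondegenerate* if the following matrices are positive definite:

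- $\mathbb E[\psi\psi^\top(S_t^\circ,X_t)]$, for every $t$;
- $\sum_t\mathbb E[\partial\phi^\top\partial\phi]$, at $\theta_R^\circ$;
- $\sum_t\mathbb E[bb^\top]$, uniformly on $\mathcal B$, when $\theta_S$ is present.

### 3.2. Examples

**Log-utility Kim–Omberg.** The action is the vector of wealth fractions in assets with expected returns $X_t$ and covariance $\Sigma\succ0$ (Kim & Omberg, 1996). Expected log wealth corresponds to $h=A^\top x-\frac12A^\top\Sigma A$, with no controlled state. The response is the return per unit time, $O_{t+1}=X_t+\Sigma^{1/2}\Delta W_{t+1}/\Delta$. Thus $\theta_S$ is absent and $r=D$. Assumption 3.1(b,c) holds with

$$\psi=x,\qquad K_t^*=\Sigma^{-1},\qquad\Gamma_t=\tfrac12e^\top\Sigma e.$$

**Other models.** Appendix B treats linear-quadratic control with controlled diffusion, and nonlinear control-affine systems. It also treats linear representations, wide two-layer networks and monotone nonlinear layers.

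## 4. Theoretical Analysis

We first give the general guarantee, then the exact threshold, then the extension to power utility, and finally the lower bound. The proofs are in Appendices C–F.

### 4.1. Global Performance

Define

$$\kappa=1+4\ell^2(1+R)^2,\qquad\bar\kappa=\kappa\Big(1+\frac{4\beta^2(1+R)^2}{\alpha^2}\Big),\qquad\mu_0=\max\Big\{1,\frac{128\beta^2R^2e^{\bar\kappa T}}{\alpha\iota(\iota-\rho)}\Big\}.$$

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold, let $\lambda<1$ satisfy $\mu\ge\mu_0$, and let $\theta_0\in\mathcal B$ be arbitrary.*

*(a) There are $\eta_0,C>0$, depending only on $(T,\ell,R,\alpha,\beta,\iota,\rho,c_0,\Lambda)$, such that every constant step $\eta\le\eta_0$ gives*

$$\mathbb E\big[(J^*-J(\bar\theta))^2\big]\le C\Big(\frac{\operatorname{diam}(\mathcal B)^2}{(1-\lambda)\eta N}+\frac{\eta\sigma^2}{B}+\varepsilon^2\Big)^2.\tag{4}$$

*(b) If the features are nondegenerate, there are $c,i_0,C'$, independent of $B$ and $N$, such that $\eta_i=c/(i+i_0)$ gives*

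$$\mathbb E\big[(J^*-J(\theta_N))^2\big]\le C'\Big(\frac1{BN}+\frac1{N^2}+\varepsilon^2\Big)^2.\tag{5}$$

For $B\le N$ and $\eta=\eta_0\sqrt{B/N}$, bound (4) is $O((BN)^{-1}+\varepsilon^4)$. It needs no lower bound on a state covariance or a Fisher matrix. In contrast to (3), the factor $(1-\lambda)^{-1}$ multiplies only a vanishing term. The threshold depends on the dimensions and the mesh only through the displayed constants.

### 4.2. The Exact Threshold

**Theorem 4.2.** *Consider log-utility Kim–Omberg under Assumptions 3.1(a) and 3.3. In (a) and (b), let $\mathcal K_t=\{K:\|K\|_{\rm op}\le R\}$ with $R\ge\|\Sigma^{-1}\|_{\rm op}$.*

*(a) Suppose Assumption 3.2 holds with $\rho=0$ and $c_0=1$. If $\mu>R$, both conclusions of Theorem 4.1 hold, with constants that may also depend on $\lambda$.*

*(b) Let $0<\mu\le R$, $\phi=\Theta Y_t$ and $X_t=\Theta^*Y_t$. Suppose that $\mathbb E[Y_tY_t^\top]$ does not depend on $t$ and that $C_X:=\mathbb E[X_tX_t^\top]\succ0$. Let $\mathcal B_R$ be a centered ball of radius greater than $(1+R/\mu)|\Theta^*|$. Then $H$ has a stationary point $\tilde\theta$ on $\mathcal B$ with*

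$$J^*-J(\tilde\theta)\ge\Big(\frac\mu R\Big)^2\,\frac{T\lambda_{\min}(C_X)}{2\|\Sigma\|_{\rm op}}.\tag{6}$$

*It is a local maximum if $\mu<R$. For all $0<\mu\le R$, bound (4) with $\varepsilon=0$ fails for every choice of constants.*

*(c) For every $\lambda\in[0,1)$, there is an instance with one asset, two dates and an exact linear representation whose unconstrained objective $H$ has a suboptimal local maximum. That maximum loses at least a quarter of the optimal gain from trading.*

Thus, in the setting of (b), the global guarantee holds exactly when $\lambda>R/(1+R)$. For a given $R$, this value does not depend on the horizon, the number of assets or the signal strength. The transition is abrupt: for one asset and $\mu=R$, the right side of (6) is the entire gain from trading.

The point in (b) may lie on the boundary of $\mathcal B$. Part (c) shows that dropping the projection does not remove bad maxima. It also covers pure policy learning, $\lambda=0$.

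### 4.3. Power Utility

Now let $S_t$ be log wealth, with $S_0=0$ and

$$S_{t+1}=S_t+\big(A_t^\top X_t-\tfrac12A_t^\top\Sigma A_t\big)\Delta+A_t^\top\Sigma^{1/2}\Delta W_{t+1}.$$

The reward is $e^{\gamma S_m}/\gamma$, with $0\ne\gamma<1$. The factor $X_{t+1}$ is linear in $X_t$ plus a centered innovation that is jointly Gaussian with $\Delta W_{t+1}$. The response and $\psi$ are as in Section 3.2.

Backward Gaussian integration gives $Q_t^*=\gamma^{-1}e^{\gamma(s+q_t(x,a))}$, where $q_t$ is a quadratic form plus a constant. We call the problem *well posed* if these integrals are finite and each $q_t$ is strictly concave in $a$. The optimal policy is then $K_t^*x$.

**Theorem 4.3.** *Suppose the problem is well posed, $K_t^*\in\mathcal K_t$, $\phi=\Theta Y_t$, and $X_t=\Theta^*Y_t$ with $\Theta^*\in\mathcal B_R$. Suppose that each $\mathbb E[X_tX_t^\top]$ and $\sum_t\mathbb E[Y_tY_t^\top]$ are finite and positive definite. Let Assumption 3.3 hold, and let $J$ have a Lipschitz gradient near $\mathcal B$. Then there is $\lambda_0<1$ such that (4) and (5) hold for every $\lambda\in[\lambda_0,1)$, with $\varepsilon=0$ and constants depending on the instance and on $\lambda$.*

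The Lipschitz condition corresponds to Assumption H.3 of Geng et al.

### 4.4. Optimality of the Rates

**Proposition 4.4.** *Consider log utility with one asset and $\Sigma=T=m=1$. Let $Y_0$ be uniform on the standard basis of $\mathbb R^d$, and let $X_0=\Theta^*Y_0$. For every method that uses $n$ trajectories, there is $\Theta^*$ with $|\Theta^*|\le1$ for which the expected performance gap is at least $\frac1{32}\min\{1/d,\ d/n\}$.*

The constants in (4) are uniform over this family. Taking $d=\lceil\sqrt n\rceil$ and applying Jensen's inequality shows that the rate $n^{-1}$ for the squared gap is optimal. For fixed $d$ and $n\ge4d^2$, the instances in the proof are uniformly nondegenerate. Hence the rate $n^{-2}$ in (5) is also optimal.

## 5. Conclusion

A sufficiently weighted prediction objective makes CARL globally convergent at optimal rates, and the required weight is known exactly for log-utility portfolios. The general threshold $\mu_0$ is exponential in $T$, and we do not claim that it is sharp. The results concern the discrete-time problem and responses that are additive in the factor. They do not cover arbitrary deep networks.

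# Appendix

## A. Related Methods

**Joint policy learning and model fitting.** The closest result is (3). Geng et al. (2025) develop the same approach for portfolios, also with a finite-sample guarantee; our term-by-term comparison is with the CARL manuscript. Milanesio et al. (2026) report numerical evidence that auxiliary outputs help teacher–student networks avoid bad minima.

**Finite-horizon policy gradient.** Bhandari & Russo (2024) exclude suboptimal stationary points by backward induction when the policy class is a product over dates and contains an optimal policy. Our treatment of the $K_t$ is a quantitative form of that idea. Chen et al. (2024) obtain fast rates under Kurdyka–Łojasiewicz conditions. Their horizon dependence is polynomial, which is better than ours.

Hambly et al. (2021) and Giegrich et al. (2022) treat linear-quadratic problems using nondegenerate state covariances. Reisinger et al. (2022) treat nonlinear problems under conditions such as a short horizon or strong dissipativity. These results do not address a learned representation shared across dates.

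**General parameterizations.** Wang et al. (2019), Fatkhullin et al. (2023) and Naskar et al. (2026) cover broader classes of decision processes. They assume distribution coverage, Fisher nondegeneracy, or compatible approximation of the advantages of candidate policies. Our approximation conditions concern only the optimal policy and the factor.

**Borrowed techniques.** We use the following known tools:

- the performance-difference identity (Kakade & Langford, 2002);
- exponentially weighted norms (Bielecki, 1956);
- weighted sums of block gradients (Rosen, 1965);
- a variant of the tangential cone condition in Assumption 3.2 (Hanke et al., 1995);
- linearization of wide networks, as in Wang et al. (2019).

Lemma C.1 adapts the standard analysis of stochastic gradients under one-point convexity (e.g., Hardt et al., 2018). Proposition 4.4 is a routine use of Assouad's method.

## B. Applications

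### B.1. Control Models

Suppose that $Q_t^*$ is $C^1$ in $(s,a)$ and $\alpha\Delta$-strongly concave in $a$, and that $\nabla_{(s,a)}Q_t^*$ is $\beta\Delta$-Lipschitz in $a$. The envelope theorem gives

$$\Delta\,\nabla_{(s,a)}\Gamma_t=\nabla_{(s,a)}Q_t^*(s,y,\pi_t^*)-\nabla_{(s,a)}Q_t^*(s,y,a),$$

so the inequalities of Assumption 3.1(b) hold.

**Linear-quadratic control.** Let $f=M_1s+M_2A+x$ and let $g$ be linear in $A$. Take positive semidefinite quadratic state costs and action cost $A^\top R_0A$, with $R_0\succ0$.

The Bellman recursion preserves quadratics in $(s,x)$. The matrix $-\frac12\nabla_s^2V_t^*$ is the Riccati matrix of the problem without factors. It lies between zero and the cost matrix of the zero control, so it is bounded uniformly in $\Delta$. Hence $-\nabla_a^2Q_t^*\succeq2\Delta R_0$ and $\nabla_{(s,a)}\nabla_aQ_t^*=O(\Delta)$.

The maximizer is affine in $(s,x)$. Thus Assumption 3.1(c) is exact with $\psi=(s,x,1)$, once $\mathcal K_t$ contains the optimal coefficients.

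**Nonlinear control.** Let $f=f_0(s)+M_2A+x$, $g=g(s,x)$ and $h=h_0(s,x)-|A|^2$, with $h_0$ of class $C^1$ in $s$. Suppose that the $V_t^*$ are $C^2$ in $s$, with Hessians bounded by $v$.

Changing $a$ by $a'$ shifts the next state by $\Delta M_2a'$. The criterion above therefore holds with $\alpha=1$ and $\beta$ depending only on $v$, $\ell$ and $\|M_2\|_{\rm op}$, provided $\Delta v\|M_2\|_{\rm op}^2\le1$. Here $\varepsilon$ includes the error of approximating $\pi^*$ with the features $\psi$.

### B.2. Model Fitting

In the models above, the response is $(S_{t+1}-S_t)/\Delta$ minus any known drift terms. If $\theta_S$ is absent, then $\iota=1$.

Otherwise, suppose $\sum_t\mathbb E\operatorname{Cov}(b\mid Y_t)\succeq c\sum_t\mathbb E[bb^\top]$ on $\mathcal B$. Since $D_t$ is a function of $Y_t$, we have $\|r\|^2\ge c\|(\theta_S-\theta_S^*)b\|^2$. The triangle inequality then gives $\iota=(1+c^{-1/2})^{-1}$.

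For $b=(s,A)$, the term $t=0$ alone supplies such a $c$, possibly depending on $\Delta$. It suffices that $\delta>0$ and that $S_0$ is independent of $Y_0$ with nonsingular covariance.

The second inequality of Assumption 3.2 holds in the following cases.

- **Linear representations.** Take $c_0=1$, $\rho=0$ and $\varepsilon=\|D(\theta_R^\circ)\|$.
- **Wide two-layer networks.** Let $\phi=M^{-1/2}\sum_{j\le M}o_j\varsigma(\theta_j^\top y)$, with fixed $|o_j|\le1$ and $|\varsigma'|,|\varsigma''|\le1$. The Jacobian is $M^{-1/2}|y|^2$-Lipschitz in the parameters. Take $c_0=1$, $\rho=0$ and $\varepsilon=\|D(\theta_R^\circ)\|+\operatorname{diam}(\mathcal B_R)^2M^{-1/2}\big\||Y|^2\big\|$.
- **Monotone layers.** Let $\phi=\varsigma(\Theta y)$ componentwise and $X_t=\varsigma(\Theta^\circ Y_t)$, with $\varsigma'>0$ and $k=\sup\varsigma'/\inf\varsigma'<\infty$. Each coordinate of $\partial\phi(\Theta')(\Theta-\Theta^\circ)$ equals that of $D$ times a number in $[1/k,k]$. Take $c_0=2k/(k^2+1)$, $\rho=(k^2-1)/(k^2+1)$ and $\varepsilon=0$. The requirement $\rho<\iota$ is automatic when $\iota=1$.

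## C. Extended Results for Theorem 4.1

### C.1. Definitions

Write the bracket in (2) as $-G(\theta_i)-\xi_i$, where $\xi_i$ has conditional mean zero. Then

$$G=(1-\lambda)\nabla\mathcal E+\lambda G_L,\qquad G_L\cdot\dot\theta=\langle r,\dot\theta_Sb+\partial\phi\,\dot\theta_R\rangle.\tag{7}$$

An average of $B$ independent centered vectors with fourth moment at most $\sigma^4$ has fourth moment at most $3\sigma^4/B^2$.

Let $e_t=(\pi_t^\theta-\pi_t^*)(S_t,Y_t)$. Put $w_t=(1+\bar\kappa\Delta)^t$, so that $1\le w_t\le\bar w:=e^{\bar\kappa T}$. Define $\|Z\|_w^2=\Delta\sum_tw_t\mathbb E|Z_t|^2$, and define $\|Z\|_{1/w}$ likewise. The constant $C$ may change between lines.

### C.2. Technical Lemmas

The first lemma reduces convergence to finding a suitable inner product. The inner product is used only in the analysis.

**Lemma C.1.** *Suppose that an inner product $(\cdot,\cdot)_*$, a function $\Psi\ge0$ on $\mathcal B$ and a constant $C_0$ satisfy:*

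1. *$|\Pi_{\mathcal B}\theta'-\theta^\circ|_*\le|\theta'-\theta^\circ|_*$ for all $\theta'$.*
2. *$(G(\theta),\theta-\theta^\circ)_*\ge\Psi(\theta)-C_0\varepsilon^2$ on $\mathcal B$.*
3. *$|G(\theta)|_*^2\le C_0\Psi(\theta)$ on $\mathcal B$.*
4. *$\mathcal E(\operatorname{avg}_i\theta_i)\le C_0(\operatorname{avg}_i\Psi(\theta_i)+\varepsilon^2)$ for every finite family in $\mathcal B$.*

*Let $d_*$ be the diameter of $\mathcal B$ in this norm, and suppose $\mathbb E[|\xi_i|_*^4\mid\text{past}]\le\tau^4$. For $\eta\le1/(2C_0)$,*

$$\|\mathcal E(\bar\theta)\|_{L^2}\le C\big(d_*^2/(\eta N)+\eta\tau^2+\varepsilon^2\big),$$

*where $C$ depends only on $C_0$.*

*Suppose also that $\Psi+C_0\varepsilon^2\ge c_1|\theta-\theta^\circ|_*^2$ for some $c_1>0$. Then $\eta_i=2/(c_1(i+i_0))$, with $i_0=\max\{2,4C_0/c_1\}$, gives*

$$\|\mathcal E(\theta_N)\|_{L^2}\le C'(N^{-2}+\tau^2/N+\varepsilon^2).$$

*Proof.* Put $V_i=|\theta_i-\theta^\circ|_*^2$. Conditions 1–3 give

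$$V_{i+1}\le V_i-\eta\Psi(\theta_i)+2\eta C_0\varepsilon^2-2\eta(\xi_i,\theta_i-\theta^\circ)_*+2\eta^2|\xi_i|_*^2.$$

Sum over $i$, divide by $\eta N$ and take $L^2$ norms. The martingale term contributes at most $2d_*\tau/\sqrt N\le d_*^2/(\eta N)+\eta\tau^2$. The last term contributes at most $2\eta\tau^2$. Condition 4 gives the first claim.

For the second claim, the vector $x=\theta_i-\theta^\circ-\eta_iG(\theta_i)$ satisfies

$$|x|_*^2\le(1-c_1\eta_i)V_i+3C_0\eta_i\varepsilon^2.$$

For centered $\xi$, expanding the fourth power gives

$$\mathbb E|x+\xi|_*^4\le|x|_*^4+8|x|_*^2\,\mathbb E|\xi|_*^2+3\mathbb E|\xi|_*^4\le\big(|x|_*^2+4(\mathbb E|\xi|_*^4)^{1/2}\big)^2.$$

Apply this conditionally and use Minkowski's inequality. With $y_i=\|V_i\|_{L^2}$,

$$y_{i+1}\le\Big(1-\frac2{i+i_0}\Big)y_i+3C_0\eta_i\varepsilon^2+4\eta_i^2\tau^2.$$

Multiplying by $(i+i_0)(i+i_0-1)$ and telescoping gives $y_N\le C'(N^{-2}+\tau^2/N+\varepsilon^2)$. Finally, conditions 2 and 3 imply $\Psi(\theta_N)\le C_0V_N+2C_0\varepsilon^2$. Apply condition 4 to this single point. ∎

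**Lemma C.2 (State perturbations).** *Let $z_t$ be the difference of two state processes with the same initial state, features and noise. Suppose their actions differ by at most $R|z_t|+|v_t|$. Then*

$$\|z\|_{1/w}\le\frac{\alpha}{2\beta(1+R)}\|v\|_{1/w}.$$

*The same bound holds for $z_t=\partial_\theta S_t\,\dot\theta$ and $v_t=(\partial_\theta\pi_t^\theta)(S_t,Y_t)\dot\theta$.*

*Proof.* Let $f',g'$ denote the corresponding differences or derivatives of the coefficients. In both cases,

$$|f'|^2+|g'|^2\le\ell^2((1+R)|z_t|+|v_t|)^2.$$

The Brownian increment is centered and independent of these quantities. Since $\Delta\le1$,

$$\mathbb E|z_{t+1}|^2=\mathbb E|z_t+\Delta f'|^2+\Delta\mathbb E|g'|^2\le(1+\kappa\Delta)\mathbb E|z_t|^2+\kappa\Delta\mathbb E|v_t|^2.$$

Divide by $w_t=w_{t+1}/(1+\bar\kappa\Delta)$, sum over $t$, and use $z_0=0$. This gives $(\bar\kappa-\kappa)\|z\|_{1/w}^2\le\kappa\|v\|_{1/w}^2$. The definition of $\bar\kappa$ yields the claim. ∎

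**Lemma C.3 (First variation).** *We have $\mathcal E\le\frac\beta2\|e\|^2$. With $v_t=(\partial_\theta\pi_t^\theta)(S_t,Y_t)\dot\theta$,*

$$\big|\nabla\mathcal E\cdot\dot\theta-\langle\nabla_a\Gamma,v\rangle\big|\le\frac\alpha2\|e\|_w\|v\|_{1/w},\qquad|\nabla\mathcal E\cdot\dot\theta|\le2\beta\sqrt{\bar w}\,\|e\|\|v\|.\tag{8}$$

*Proof.* Telescoping $V_t^*$ gives $\mathcal E=\Delta\sum_t\mathbb E\,\Gamma_t(S_t,Y_t,\pi_t^\theta)$. Integrating $\nabla_a\Gamma_t$ from $\pi_t^*$ gives $\Gamma_t\le\beta|e_t|^2/2$.

To justify differentiation, let $M_t=\sup_\theta(|S_t|+|\partial_\theta S_t|)$ over a bounded neighborhood of $\mathcal B$. Then

$$M_{t+1}\le C(1+|\Delta W_{t+1}|)\Big(1+M_t+|X_t|+|\zeta_t|+\sup_{\theta_R}(|\phi|+|\partial\phi|)\Big).$$

The two random factors are independent, so $M_t\in L^2$ by induction. The derivative of $\Gamma_t$ is therefore dominated by a product of square integrable variables. Differentiating gives

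$$\nabla\mathcal E\cdot\dot\theta=\langle\nabla_a\Gamma,v\rangle+\langle p,\partial_\theta S\,\dot\theta\rangle,\qquad p_t=\nabla_s\Gamma_t+(\partial_s\pi_t^\theta)^\top\nabla_a\Gamma_t.$$

Since $|p_t|\le\beta(1+R)|e_t|$, weighted Cauchy–Schwarz and Lemma C.2 give the first inequality in (8). The second follows from it, using $|\nabla_a\Gamma_t|\le\beta|e_t|$ and $\alpha\le\beta$. ∎

**Lemma C.4 (Averaging).** *For every finite family in $\mathcal B$,*

$$\mathcal E(\operatorname{avg}_i\theta_i)\le C\Big(\operatorname{avg}_i\big(\|e\|^2+\|r\|^2\big)(\theta_i)+\varepsilon^2\Big).$$

*With nondegenerate features, also $|\theta-\theta^\circ|^2\le C'(\|e\|^2+\|r\|^2+\varepsilon^2)$.*

*Proof.* Define

$$e_t^\circ=(K_t-K_t^*)\psi(S_t^\circ,X_t),\qquad u^\circ=c_0\,\partial\phi(\theta_R^\circ)(\theta_R-\theta_R^\circ).$$

Then $\Phi(\theta)=\|e^\circ\|^2+\|u^\circ\|^2$ is a convex quadratic. Let $z=S-S^\circ$. The Lipschitz property of $\psi$ gives

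$$\|e-e^\circ\|\le2R\|z\|+R\|D\|+\varepsilon.$$

The actions of the two trajectories differ by at most $R|z_t|+|e_t|+\varepsilon/\sqrt T$. They also differ by at most $R|z_t|+|e_t^\circ|+R|D_t|$. Lemma C.2 thus gives both $\|z\|\le C(\|e\|+\varepsilon)$ and $\|z\|\le C(\|e^\circ\|+\|D\|)$.

Assumption 3.2 gives $\|u^\circ\|\le2\|D\|+\varepsilon$ and $(1-\rho)\|D\|\le\|u^\circ\|+\varepsilon$. Combining these estimates with Lemma C.3,

$$\Phi\le C(\|e\|^2+\|r\|^2+\varepsilon^2),\qquad\mathcal E\le C(\Phi+\varepsilon^2).$$

Jensen's inequality for $\Phi$ proves the first claim.

Under nondegeneracy, $\Phi$ controls the squared errors in the $K_t$ and in $\theta_R$. The error in $\theta_S$ is controlled by $\|(\theta_S-\theta_S^*)b\|\le\|r\|+\|D\|$. ∎

### C.3. Proof of Theorem 4.1

Set $c_2=8\beta^2R^2\bar w/(\alpha\iota^2)$, $\nu=1-\rho/\iota$ and $\omega=8c_2/\nu$. Then $\mu_0=\max\{1,2\omega\}$. Use the inner product

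$$(\theta,\theta')_*=\sum_t\frac{w_t}{1-\lambda}K_t\cdot K_t'+\frac\omega\lambda\big(c_0\,\theta_R\cdot\theta_R'+\theta_S\cdot\theta_S'\big).$$

The projection acts separately on each block, so condition 1 of Lemma C.1 holds. For condition 2, let $u=c_0\,\partial\phi(\theta_R)(\theta_R-\theta_R^\circ)$. By (7),

$$(G,\theta-\theta^\circ)_*=I_P+\frac\omega\mu I_R+\omega I_L,$$

where

$$I_P=\sum_tw_t\nabla_{K_t}\mathcal E\cdot(K_t-K_t^*),\qquad I_R=c_0\nabla_{\theta_R}\mathcal E\cdot(\theta_R-\theta_R^\circ),\qquad I_L=\langle r,r+u-D\rangle.$$

**Policy learning.** Put $\tilde e_t=(K_t-K_t^*)\psi(S_t,\phi(Y_t;\theta_R))$, so that $\|e-\tilde e\|\le R\|D\|+\varepsilon$. Apply (8) with $v_t=w_t\tilde e_t$, noting that $\|v\|_{1/w}=\|\tilde e\|_w$:

$$\begin{aligned}I_P&\ge\alpha\|e\|_w^2-\beta\|e\|_w\|e-\tilde e\|_w-\tfrac\alpha2\|e\|_w\|\tilde e\|_w\\&\ge\tfrac\alpha2\|e\|_w^2-2\beta\|e\|_w\|e-\tilde e\|_w\\&\ge\tfrac\alpha4\|e\|_w^2-\tfrac{4\beta^2}\alpha\|e-\tilde e\|_w^2\\&\ge\tfrac\alpha4\|e\|^2-c_2\|r\|^2-C\varepsilon^2.\end{aligned}$$

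**Parameter sharing.** The direction defining $I_R$ has $\|v\|\le R\|u\|\le R(2\|r\|/\iota+\varepsilon)$. By (8) and $\omega/\mu\le1/2$,

$$\frac\omega\mu|I_R|\le\sqrt{\alpha c_2/2}\,\|e\|\|r\|+C\varepsilon\|e\|\le\tfrac{3\alpha}{16}\|e\|^2+c_2\|r\|^2+C\varepsilon^2.$$

**Model fitting.** Assumption 3.2 gives $I_L\ge\nu\|r\|^2-\varepsilon\|r\|$. Hence $\omega I_L\ge4c_2\|r\|^2-C\varepsilon^2$.

Adding the three estimates proves condition 2 with

$$\Psi=\tfrac\alpha{16}\|e\|^2+2c_2\|r\|^2.$$

Equations (7) and (8) give $|G_L|\le2\Lambda\|r\|$ and $|\nabla\mathcal E|\le C\|e\|$. The $K_t$ blocks of $G$ and $\xi_i$ carry a factor $1-\lambda$, and $\lambda\ge1/2$. Thus condition 3 holds with a constant independent of $\lambda$, and

$$\tau^2\le C\sigma^2/B,\qquad d_*^2\le C\operatorname{diam}(\mathcal B)^2/(1-\lambda).$$

Lemma C.4 supplies condition 4 and, under nondegeneracy, the growth condition. Lemma C.1 completes the proof. ∎

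## D. Extended Results for Theorem 4.2

Write $K^*=\Sigma^{-1}$ and $z_t=\Sigma e_t=\Sigma K_t\phi_t-X_t$, where $\phi_t=\phi(Y_t;\theta_R)$. Maximizing $H$ is equivalent to minimizing

$$F=\mathcal E+\tfrac\mu2\|D\|^2.$$

### D.1. Proof of Part (a)

Use the inner product

$$(\theta,\theta')_*=\frac1{1-\lambda}\Big(R\sum_t\operatorname{tr}(K_t^\top\Sigma K_t')+\theta_R\cdot\theta_R'\Big).$$

We first check that the Euclidean projection does not increase this distance to $K^*$. Let $Z=\sum_js_ju_jv_j^\top$ be a singular value decomposition. Its projection $K$ clips each $s_j$ at $R$. Since $R\lambda_{\min}(\Sigma)\ge1$,

$$\operatorname{tr}\big((Z-K)^\top\Sigma(K-K^*)\big)=\sum_j(s_j-R)_+\big(R\,u_j^\top\Sigma u_j-u_j^\top v_j\big)\ge0.$$

Expanding the squared norm of $(Z-K)+(K-K^*)$ proves condition 1 of Lemma C.1.

Next, $\nabla_{K_t}\mathcal E=\Delta\mathbb E[z_t\phi_t^\top]$ and $\Sigma(K_t-K^*)\phi_t=z_t-D_t$. With $u$ as in Appendix C.3, we have $\|u-D\|\le\varepsilon$. Therefore

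$$\begin{aligned}(G,\theta-\theta^\circ)_*&=R\langle z,z-D\rangle+\langle z,Ku\rangle+\mu\langle D,u\rangle\\&\ge R(\|z\|-\|D\|)^2+(\mu-R)\|D\|^2-\varepsilon(R\|z\|+\mu\|D\|).\end{aligned}$$

For $\mu>R$, the quadratic part is positive definite in $(\|z\|,\|D\|)$. Young's inequality gives condition 2 with $\Psi=c(\|e\|^2+\|D\|^2)$ for some $c>0$. Conditions 3 and 4 and the growth condition follow from (7), (8) and Lemma C.4, none of which uses $\mu\ge\mu_0$. ∎

**Remark (reusing prediction data).** Suppose the representation is linear and $(Y_t,O_{t+1})$ has finite eighth moments. Then (4) also holds, with a larger $\sigma$, if $\hat g_L$ uses all trajectories collected so far.

Indeed, these data are i.i.d. across trajectories, whatever the policies. The gradient error is affine in $\Theta$, and its coefficients are centered sample means. Its supremum over $\mathcal B_R$ therefore has $L^4$ norm $O((B(i+1))^{-1/2})$. In Lemma C.1, bound its inner product term by Cauchy–Schwarz. The average contribution is $O((BN)^{-1/2})$, as before.

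### D.2. Proof of Part (b)

First let $\mu<R$. We construct a barrier for $F$ and a point behind it.

**The barrier.** Let $U(\Theta)=\mathbb E[\phi_tX_t^\top]C_X^{-1}$, which does not depend on $t$. The residual $\phi_t-UX_t$ is orthogonal to $X_t$. Hence

$$F\ge\frac\Delta2\sum_t\operatorname{tr}\big(C_XM(K_t,U)\big),$$

where

$$M(K,U)=(KU-K^*)^\top\Sigma(KU-K^*)+\mu(U-I)^\top(U-I)\succeq0.$$

Equality holds if $\Theta=U\Theta^*$.

Put $\Omega=K^*+\mu I$. Let $c_*>0$ be the least eigenvalue of $\Omega^{1/2}C_X\Omega^{1/2}$, with unit eigenvector $q$. If $Ux=0$ for some $x\ne0$, then $x^\top Mx=x^\top\Omega x$. It follows that $\operatorname{tr}(\Omega^{-1/2}M\Omega^{-1/2})\ge1$, and so $\operatorname{tr}(C_XM)\ge c_*$. Thus

$$\det U(\Theta)=0\quad\Longrightarrow\quad F\ge Tc_*/2.\tag{9}$$

**A point behind the barrier.** Put $v=\Omega^{1/2}q$. Choose $s>0$ so that $\hat K=K^*-svv^\top$ has least eigenvalue $-R$. Then $\|\hat K\|_{\rm op}=R$.

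The matrix $\hat K+\mu I$ has a negative eigenvalue and is congruent to $I-sqq^\top$. Its determinant is therefore negative. Set

$$P=\hat K\Sigma\hat K+\mu I,\qquad\hat U=P^{-1}(\hat K+\mu I).$$

Then $\det\hat U<0$ and $\|\hat U\|_{\rm op}\le1+R/\mu$, so $\hat U\Theta^*\in\mathcal B_R$. Completing the square gives

$$M(\hat K,U)=\hat M+(U-\hat U)^\top P(U-\hat U),\qquad\hat M=\Omega-\hat U^\top P\hat U\prec\Omega.$$

Moreover, $0\preceq\hat M\preceq M(\hat K,I)=s^2(v^\top\Sigma v)vv^\top$. Hence $\hat M=\chi vv^\top$ for some $\chi\ge0$, and $\hat M\prec\Omega$ forces $\chi<1$. At $K_t\equiv\hat K$ and $\Theta=\hat U\Theta^*$, we obtain

$$F=\chi Tc_*/2<Tc_*/2.$$

By (9), a minimizer $\tilde\theta$ of $F$ on the compact set $\{\theta\in\mathcal B:\det U\le0\}$ has $\det U<0$. It is therefore a local maximum of $H$ on $\mathcal B$.

**Its performance.** At $\tilde\theta$, the matrix $U$ has a negative real eigenvalue. Thus $|U-I|\ge1$ and $\|D\|^2\ge T\lambda_{\min}(C_X)$.

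First-order optimality in the feasible direction $\Theta^*-\Theta$ gives $\langle z,KD\rangle+\mu\|D\|^2\le0$. Hence $R\|z\|\ge\mu\|D\|$. Since $\mathcal E\ge\|z\|^2/(2\|\Sigma\|_{\rm op})$, we obtain (6).

For $\mu=R$, take a subsequential limit of these points as $\mu\uparrow R$. Stationarity and (6) pass to the limit.

Finally, start (2) at $\tilde\theta$, which is a fixed point of the noiseless iteration. For fixed $\eta$ and $N$, continuity gives $\bar\theta\to\tilde\theta$ in probability as $B\to\infty$. Letting $B\to\infty$ and then $N\to\infty$ in (4) contradicts (6). ∎

### D.3. Proof of Part (c)

Take $\Sigma=1$, $m=2$ and $\Theta^*=(1,0)$. Let $X_t$ be a centered stationary Gaussian factor with unit variance. Let

$$Y_t=\big(X_t,\ \varrho_tX_t+\sqrt{1-\varrho_t^2}\,Z_t\big),$$

where the $Z_t$ are independent standard Gaussians, $\varrho_0=\varrho\in(0,1)$ and $\varrho_1=0$. The optimal gain from trading is $T/2$.

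For features with correlation $\varrho$, the least squared error in predicting $X$ by a multiple of $(x,1)Y$ is

$$l_\varrho(x)=\frac{1-\varrho^2}{(x+\varrho)^2+1-\varrho^2}.$$

The best multiple is nonzero unless $x=-\varrho$.

Write $\Theta=k(x,1)$ with $k\ne0$. The average of the two feature covariances has correlation $\varrho/2$, so

$$F\ge\frac T4\big(l_\varrho(x)+p_\varrho(x)\big),\qquad p_\varrho=l_0+2\mu l_{\varrho/2}.$$

When $x\ne-\varrho/2$, suitable $k\ne0$, $K_0$ and $K_1$ attain equality.

The function $p_1$ is strictly increasing on $[-1,-1/2]$. Choose $x_0\in(-1,-1/2)$ with $p_1(x_0)<1+p_1(-1)$. As $\varrho\uparrow1$, we have $l_\varrho(x_0)\to0$, $l_\varrho(-\varrho)=1$, and $p_\varrho\to p_1$ uniformly on $[-1,0]$.

For $\varrho$ near one, $l_\varrho+p_\varrho$ is thus smaller at $x_0$ than at both ends of $[-\varrho,-\varrho/2]$. It has an interior minimizer $\tilde x$ there. Since $(k,x)$ are local coordinates for $\Theta$, the parameters attaining equality at $\tilde x$ form a local minimum of $F$. At that point, $\mathcal E\ge\frac T4l_0(\tilde x)\ge T/8$. ∎

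## E. Extended Results for Theorem 4.3

**Proof.** Let $\theta^\circ=((K_t^*),\Theta^*)$. This parameter is optimal among all policies, so $\mathcal E(\theta^\circ)=0$ and $\nabla\mathcal E(\theta^\circ)=0$. Write

$$q_t(x,a)=q_t(x,K_t^*x)-\tfrac12(a-K_t^*x)^\top P_t(a-K_t^*x),\qquad P_t\succ0.$$

**One date.** Fix $t$, and suppose that $\Theta=\Theta^*$ and $K_j=K_j^*$ for $j>t$. Then $J=\mathbb E\,Q_t^*(S_t,X_t,K_tX_t)$, and $(S_t,X_t)$ does not depend on $K_t$. The integrand is nondecreasing as $K_t$ moves along the segment toward $K_t^*$. Fatou's lemma for the difference quotients gives

$$\nabla_{K_t}\mathcal E\cdot(K_t-K_t^*)\ge\mathbb E[\gamma Q_t^*\,e_t^\top P_te_t]\ge c|K_t-K_t^*|^2.\tag{10}$$

For the last inequality, note that $\gamma Q_t^*$ is positive and pathwise continuous in $\theta$. The map $(\theta,E)\mapsto\mathbb E[\gamma Q_t^*(EX_t)^\top P_tEX_t]$ is therefore lower semicontinuous. It is positive for $|E|=1$, because $\mathbb E[X_tX_t^\top]\succ0$. Compactness gives a uniform $c>0$.

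**All dates.** Put $x_t=|K_t-K_t^*|$ for $t<m$, and $x_m=|\Theta-\Theta^*|$. Decrease $c$ so that $G_L\cdot(\theta-\theta^\circ)=\|D\|^2\ge cx_m^2$. Let $\ell_J$ be the Lipschitz constant of $\nabla J$.

For arbitrary $\theta\in\mathcal B$, reset $\Theta$ and the later matrices to their optimal values and apply (10). This gives

$$\nabla_{K_t}\mathcal E\cdot(K_t-K_t^*)\ge cx_t^2-\ell_Jx_t\Big(\sum_{t<j\le m}x_j^2\Big)^{1/2}\ge\frac c2x_t^2-\frac{\ell_J^2}{2c}\sum_{t<j\le m}x_j^2.$$

Define $\omega_j=1+(\ell_J/c)^2\sum_{t<j}\omega_t$ for $0\le j\le m$. In the inner product, give $K_t$ weight $\omega_t/(1-\lambda)$ and give $\Theta$ weight $\omega_m/\lambda$. Summing yields

$$(G,\theta-\theta^\circ)_*\ge\Big(\frac c2-\frac{\omega_m\ell_J}\mu\Big)|\theta-\theta^\circ|^2.$$

For $\mu\ge4\omega_m\ell_J/c$, condition 2 of Lemma C.1 and the growth condition hold with $\Psi=\frac c4|\theta-\theta^\circ|^2$. Condition 1 holds blockwise. Conditions 3 and 4 follow from $|G|\le C|\theta-\theta^\circ|$ and $\mathcal E\le\frac{\ell_J}2|\theta-\theta^\circ|^2$. ∎

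## F. Extended Results for Proposition 4.4

**Proof.** Put $\chi^2=\frac14\min\{1/d,d/n\}$. Let $\Theta_j^*=1/(2\sqrt d)+\chi s_j$, with independent uniform signs $s_j$. Then $|\Theta^*|\le1$. For $n\ge4d^2$, every $\Theta_j^*$ is at least $1/(4\sqrt d)$, so these instances are uniformly nondegenerate.

Whatever the actions, the observations are generated from $n$ independent pairs $(Y,O)$ with $O\mid Y\sim\mathcal N(\Theta^*Y,1)$. Two sign vectors that differ in one coordinate give laws with Kullback–Leibler divergence $2n\chi^2/d\le1/2$. By Pinsker's inequality, every estimate of $s_j$ errs with probability at least $1/4$.

A policy with mean action $a_j$ at the $j$th basis vector has gap $\frac1{2d}\sum_j(a_j-\Theta_j^*)^2$. Estimate $s_j$ by the sign of $a_j-1/(2\sqrt d)$. Each wrong sign costs at least $\chi^2/(2d)$. The expected gap, averaged over the signs, is therefore at least $\chi^2/8$. Some sign vector attains this bound. ∎
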